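\documentclass{article}

\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpartir}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Type}{\mathsf{Type}}
\newcommand{\Kind}{\mathsf{Kind}}
\newcommand{\Src}{\mathbb{S}}
\newcommand{\Tgt}{\mathbb{T}}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\lpr}{$\lambda\Pi/\mathcal{R}$}
\newcommand{\case}[1]{\item \underline{#1}:}

\begin{document}

\title{A Short Proof of the Abstraction Theorem\\ for a Logical Framework with Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traversi\'e and Rabe proved two meta-theorems for the $\lambda\Pi$-calculus modulo rewriting: theory morphisms preserve judgments, and $n$-ary logical relations satisfy an Abstraction theorem.
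They develop the first in full and then build the second on top of it.

We obtain both from one induction on derivations, with six short cases.
A morphism is a logical relation of arity zero, so the argument for relations supplies its own prerequisites.
A kind is a context followed by $\Type$, so the clause of the theorem about kinds can be left out of the induction.
The proof covers every arity and untyped conversion with or without $\eta$.
It assumes that constants are declared with well-formed types and kinds, and it needs neither confluence, nor termination, nor subject reduction.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and Related Work}
The $\lambda\Pi$-calculus modulo rewriting~\cite{CD07} (\lpr) is the logical framework LF~\cite{HHP93} with a conversion relation that the user may enlarge by rewrite rules.
A translation between two of its theories can often be specified by giving one term per constant.
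A general meta-theorem then guarantees that all derivations can be transported.

Two such meta-theorems are in use.
The first concerns \emph{theory morphisms}, studied for LF in~\cite{HST94} and in the presence of rewriting in~\cite{Fel22}: a morphism $\mu$ sends $M:A$ to $\mu(M):\mu(A)$.
The second, the \emph{Abstraction theorem}, concerns a \emph{logical relation} $\rho$ on morphisms $\mu_1,\dots,\mu_n$: it sends $M:A$ to a proof that $\mu_1(M),\dots,\mu_n(M)$ are related by $\rho(A)$.
It goes back to Reynolds~\cite{Rey83}.
Bernardy, Jansson and Paterson~\cite{BJP12} proved it for a syntactic translation of pure type systems, and Keller and Lasson~\cite{KL12} adapted it to inductive constructions.
These translations abstract over types, which LF forbids.
Rabe and Sojakova~\cite{RS13} gave a version for LF, with typed conversion.

Traversi\'e and Rabe~\cite{TR25} established both meta-theorems for \lpr, following an earlier result of Traversi\'e~\cite{Tra24} on a related translation.
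Because their conversion is untyped, they can deal with it before typing, and theirs is the simplest proof that we know.
It consists of a substitution lemma, a conversion lemma and an induction on derivations for morphisms, and then of the same three steps for relations.
The last induction goes through fourteen rules and proves four statements together.
The statement about a kind quantifies over the types of that kind, since its translation depends on one of them.

\paragraph{Contribution}
We give a shorter proof of the same two theorems, with the same definitions and no additional hypothesis.
It differs from that of~\cite{TR25} in three ways.

Firstly, there is no separate development for morphisms.
We prove the results for a relation on $n$ morphisms that are assumed to behave well.
For $n=0$ this assumes nothing, and the conclusion is that every morphism behaves well.
Three of the six steps above thus disappear.

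Secondly, we do not translate kind formation into kind formation.
The judgment $\Gamma\vdash\Pi\Theta.\,\Type:\Kind$ only says that $\Gamma,\Theta$ is a context, and we translate it as such.
Every judgment then has a single judgment as its translation, and for the two rules that form kinds the translated conclusion \emph{is} a translated premise.
The Abstraction theorem for kinds is recovered afterwards in one line.

Thirdly, objects and types are given one invariant, so that constants, abstractions, applications and conversions are each treated once.
Six cases remain.

The method is still induction on derivations, and the computations for products, abstractions and applications are the familiar ones from~\cite{BJP12,RS13,TR25}.
Treating rules uniformly in the sort is customary for pure type systems and is also done in~\cite{Tra24}, where kinds keep a quantified invariant.
Arity zero has been studied for other purposes, e.g.\ in~\cite{VND25}, and its coincidence with morphisms can be read off the definitions.
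What we contribute is its use to avoid the first half of the proof, together with the treatment of kinds.
We use no lemma of~\cite{TR25}, and no meta-theory beyond weakening, substitution, inversion and validity.

\paragraph{Overview}
Section~\ref{sec:calculus} fixes the calculus.
Section~\ref{sec:translations} defines the two translations and identifies morphisms with nullary relations.
Section~\ref{sec:abstraction} states and proves the theorems.

\section{The \texorpdfstring{$\lambda\Pi$}{lambdaPi}-Calculus Modulo Rewriting}
\label{sec:calculus}

Terms are taken up to $\alpha$-equivalence, and bound variables are always chosen fresh.
Apart from $\Kind$, each term belongs to one of three levels:
\begin{align*}
&\textit{Objects} & M,N &::= c \mid x \mid \lambda x:A.\,M \mid M\,N\\
&\textit{Types} & A,B &::= a \mid \Pi x:A.\,B \mid \lambda x:A.\,B \mid A\,M\\
&\textit{Kinds} & K &::= \Type \mid \Pi x:A.\,K
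\end{align*}
We let $k$ range over the constants $c$ and $a$, $t,u$ over objects and types, $T,U$ over types and kinds, $s$ over $\{\Type,\Kind\}$, and $v,V$ over all terms.
In $t:T$ and in $T:s$, the right-hand side is one level above the left-hand side.
A substitution $\theta$ simultaneously replaces variables by objects.

Contexts $\Gamma,\Delta,\Theta$ are lists of declarations $x:A$.
For $\Theta=y:A,\dots,z:B$, we write $\Pi\Theta.\,T$ and $\lambda\Theta.\,t$ for the iterated binders, and $t\,\Theta$ for the application $t\,y\cdots z$.
Every kind has the form $\Pi\Theta.\,\Type$.

A \emph{theory} $\Tgt$ consists of declarations $k:T$ of distinct constants and of rewrite rules $\ell\hookrightarrow r$ between two objects or two types.
Its terms are built from its constants.
Its \emph{conversion} $\equiv$ is the least equivalence relation on terms, well typed or not, that is closed under term constructors and substitutions and contains the rewrite rules and $\beta$:
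\[
(\lambda x:A.\,t)\,N\equiv t[x\leftarrow N].
\]
In the variant with $\eta$, it also contains $\lambda x:A.\,t\,x\equiv t$ for $x$ not free in $t$.
We fix either variant for the whole paper.
Kinds occur neither in these generating pairs nor inside objects and types.
Hence $\Pi\Theta.\,\Type\equiv\Pi\Theta'.\,\Type$ holds exactly when $\Theta$ and $\Theta'$ declare, up to renaming, the same variables with convertible types.

Figure~\ref{fig:rules} defines the judgments $\vdash_\Tgt\Gamma$ and $\Gamma\vdash_\Tgt v:V$.
These are the fourteen rules of~\cite{TR25}, where \textsc{Const}, \textsc{Prod}, \textsc{Abs}, \textsc{App} and \textsc{Conv} each appear twice, once per level.
\emph{We assume throughout that every declaration $k:T$ of a theory $\Tgt$ satisfies $\varnothing\vdash_\Tgt T:s$.}
This holds for all the well-formed theories of~\cite{TR25}.
We do not need their further conditions on the rewrite rules.

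\begin{figure}[t]
\begin{mathpar}
\inferrule*[right=Empty]{ }{\vdash\varnothing}

\inferrule*[right=Decl]{\vdash\Gamma \\ \Gamma\vdash A:\Type \\ x\notin\mathsf{dom}(\Gamma)}{\vdash\Gamma,x:A}

\inferrule*[right=Sort]{\vdash\Gamma}{\Gamma\vdash\Type:\Kind}

\inferrule*[right=Const]{\vdash\Gamma \\ k:T\in\Tgt}{\Gamma\vdash k:T}

\inferrule*[right=Var]{\vdash\Gamma \\ x:A\in\Gamma}{\Gamma\vdash x:A}

\inferrule*[right=Prod]{\Gamma\vdash A:\Type \\ \Gamma,x:A\vdash T:s}{\Gamma\vdash\Pi x:A.\,T:s}

\inferrule*[right=Abs]{\Gamma\vdash A:\Type \\ \Gamma,x:A\vdash T:s \\ \Gamma,x:A\vdash t:T}{\Gamma\vdash\lambda x:A.\,t:\Pi x:A.\,T}

\inferrule*[right=App]{\Gamma\vdash t:\Pi x:A.\,T \\ \Gamma\vdash N:A}{\Gamma\vdash t\,N:T[x\leftarrow N]}

\inferrule*[right=Conv]{\Gamma\vdash t:T \\ \Gamma\vdash U:s \\ T\equiv U}{\Gamma\vdash t:U}
\end{mathpar}
\caption{Typing rules of \lpr{} in a theory $\Tgt$}
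\label{fig:rules}
\end{figure}

The following facts are standard; see~\cite{Bar92} for pure type systems and~\cite{Bla01} for their extension to other conversion relations.

\begin{lemma}[Structural Properties]
\label{lem:structural}
In every theory:
\begin{enumerate}
\item[(W)] If $\Gamma\vdash v:V$ and $\Delta$ is a well-formed context containing all declarations of $\Gamma$, then $\Delta\vdash v:V$.
\item[(S)] If $\Gamma,x:A,\Theta\vdash v:V$ and $\Gamma\vdash N:A$, then $\Gamma,\Theta[x\leftarrow N]\vdash v[x\leftarrow N]:V[x\leftarrow N]$.
\item[(I)] If $\Gamma\vdash v:V$, then $\vdash\Gamma$, and $\Gamma$ declares the free variables of $v$. The derivation ends with the rule for the outermost constructor of $v$, followed by zero or more uses of \textsc{Conv}.
\item[(V)] If $\Gamma\vdash t:T$, then $\Gamma\vdash T:s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) is seen on the rules.
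(W) and (S) are the usual inductions, which only require $\equiv$ to be closed under substitutions.
(V) is an induction as well: use (W) for \textsc{Const} and \textsc{Var}, \textsc{Sort} for \textsc{Prod}, \textsc{Prod} for \textsc{Abs}, (I) and (S) for \textsc{App}, and the second premise for \textsc{Conv}.
\end{proof}

From now on weakening is used silently.
By (I) and (V), the rules for binders can be iterated:
\begin{mathpar}
\inferrule*[right=Prods]{\Gamma,\Theta\vdash T:s}{\Gamma\vdash\Pi\Theta.\,T:s}

\inferrule*[right=Lams]{\Gamma,\Theta\vdash t:T}{\Gamma\vdash\lambda\Theta.\,t:\Pi\Theta.\,T}
\end{mathpar}
In particular, by \textsc{Sort} and (I), we have $\Gamma\vdash\Pi\Theta.\,\Type:\Kind$ if and only if $\vdash\Gamma,\Theta$.

\section{Theory Morphisms and Logical Relations}
\label{sec:translations}

\subsection{Formal Definitions}

We fix a source theory $\Src$ and a target theory $\Tgt$.
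Both definitions are those of~\cite{TR25}, in more compact notation.

\begin{definition}[Theory Morphism]
Given a term $\mu_k$ of the same level for each constant $k$ of $\Src$, let $\mu$ replace every $k$ by $\mu_k$ in terms, contexts and substitutions.
It is a \emph{theory morphism} from $\Src$ to $\Tgt$ if $\varnothing\vdash_\Tgt\mu_k:\mu(T)$ for all $k:T\in\Src$, and $\mu(\ell)\equiv\mu(r)$ in $\Tgt$ for all $\ell\hookrightarrow r\in\Src$.
\end{definition}

\paragraph{Conventions}
Let $\mu_1,\dots,\mu_n$ be morphisms from $\Src$ to $\Tgt$, where $n\geq 0$.
Each variable $x$ has its own distinct copies $x_1,\dots,x_n,x^*$, and $\mu_i$ is understood to rename $x$ to $x_i$.
Vectors stand for lists indexed by $i=1,\dots,n$.
Thus $t\,\vmu(N)$ is $t\,\mu_1(N)\cdots\mu_n(N)$, the context $\vec x:\vmu(A)$ is $x_1:\mu_1(A),\dots,x_n:\mu_n(A)$, and $\vmu(A)\to\Type$ is $\mu_1(A)\to\dots\to\mu_n(A)\to\Type$.

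\begin{definition}[Logical Relation]
\label{def:relation}
Given a term $\rho_k$ of the same level for each constant $k$ of $\Src$, define $\rho$ on objects and types by
\begin{align*}
\rho(x)&=x^* & \rho(t\,N)&=\rho(t)\,\vmu(N)\,\rho(N)\\
\rho(k)&=\rho_k & \rho(\lambda x:A.\,t)&=\lambda\rho(x:A).\,\rho(t)\\
&& \rho(\Pi x:A.\,B)&=\lambda\vec f:\vmu(\Pi x:A.\,B).\ \Pi\rho(x:A).\,\rho^{f\,x}(B)
\end{align*}
where $f$ is fresh.
Contexts and substitutions are translated entry by entry:
\[
\rho(x:A)=\bigl(\vec x:\vmu(A),\ x^*:\rho^x(A)\bigr)
\qquad
\rho(x\leftarrow N)=\bigl(\vec x\leftarrow\vmu(N),\ x^*\leftarrow\rho(N)\bigr).
\]
The classifier $\rho^t(T)$ expected for $\rho(t)$ when $t:T$ is
\[
\rho^M(A)=\rho(A)\,\vmu(M)
\qquad
\rho^A(\Pi\Theta.\,\Type)=\Pi\rho(\Theta).\ \vmu(A\,\Theta)\to\Type.
\]
Then $\rho$ is a \emph{logical relation} on $\mu_1,\dots,\mu_n$ if $\varnothing\vdash_\Tgt\rho_k:\rho^k(T)$ for all $k:T\in\Src$, and $\rho(\ell)\equiv\rho(r)$ in $\Tgt$ for all $\ell\hookrightarrow r\in\Src$.
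\end{definition}

The formula for kinds is the unrolled form of the recursion in~\cite{TR25}.
The parameters $\mu_k$ and $\rho_k$ are closed by (I), so the free variables of $\rho(t)$ are copies of free variables of $t$.
At both levels we have
\begin{equation}
\label{eq:prod}
\rho^t(\Pi x:A.\,T)\ \equiv\ \Pi\rho(x:A).\,\rho^{t\,x}(T).
\end{equation}
If $T$ is a kind, the two sides are equal.
If $T$ is a type, the right-hand side results from $n$ $\beta$-steps that replace $\vec f$ by $\vmu(t)$.

\subsection{Morphisms as Nullary Relations}

\begin{lemma}[Arity Zero]
\label{lem:nullary}
Let $\mu$ be a morphism.
The parameters $\rho_k=\mu_k$ define a logical relation on the empty list of morphisms.
Up to writing $x$ for $x^*$, it agrees with $\mu$ on objects, types, contexts and substitutions, and $\rho^t(T)=\mu(T)$.
\end{lemma}

\begin{proof}
For $n=0$ all vectors are empty.
So $\rho^M(A)=\rho(A)$, $\rho(x:A)=(x^*:\rho(A))$ and $\rho^A(\Pi\Theta.\,\Type)=\Pi\rho(\Theta).\,\Type$, and every clause for $\rho$ simply commutes with its constructor.
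The two conditions on $\rho$ become the two conditions on $\mu$.
\end{proof}

We name the properties of morphisms on which our argument relies.
They will turn out to hold always.

\begin{definition}[Sound Morphism]
A morphism $\mu$ is \emph{sound} if, for all objects or types $t,u$:
\begin{enumerate}
\item[(M1)] $\mu(t\theta)=\mu(t)\mu(\theta)$ for every substitution $\theta$;
\item[(M2)] $t\equiv u$ in $\Src$ implies $\mu(t)\equiv\mu(u)$ in $\Tgt$;
\item[(M3)] $\Gamma\vdash_\Src t:T$ implies $\mu(\Gamma)\vdash_\Tgt\mu(t):\mu(T)$.
\end{enumerate}
\end{definition}

\section{Abstraction Theorem}
\label{sec:abstraction}

\subsection{Statements}

\begin{theorem}[Judgment Preservation]
\label{thm:morphism}
Let $\mu$ be a morphism from $\Src$ to $\Tgt$.
If $\vdash_\Src\Gamma$, then $\vdash_\Tgt\mu(\Gamma)$.
If $\Gamma\vdash_\Src v:V$, where $v$ is an object, a type or a kind, then $\mu(\Gamma)\vdash_\Tgt\mu(v):\mu(V)$.
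\end{theorem}

\begin{theorem}[Abstraction]
\label{thm:abstraction}
Let $\rho$ be a logical relation on morphisms $\mu_1,\dots,\mu_n$ from $\Src$ to $\Tgt$.
\begin{enumerate}
\item If $\vdash_\Src\Gamma$, then $\vdash_\Tgt\rho(\Gamma)$.
\item If $\Gamma\vdash_\Src M:A$, then $\rho(\Gamma)\vdash_\Tgt\rho(M):\rho(A)\,\vmu(M)$.
\item If $\Gamma\vdash_\Src A:K$, then $\rho(\Gamma)\vdash_\Tgt\rho(A):\rho^A(K)$.
\item If $\Gamma\vdash_\Src A:K$, then $\rho(\Gamma)\vdash_\Tgt\rho^A(K):\Kind$.
\end{enumerate}
\end{theorem}

These are Theorems~1 and~2 of~\cite{TR25}.
There, items~2--4 also assume that $A$, respectively $K$, is well formed, which we do not need.

To prove both, we extend $\rho$ to judgments:
\[
\begin{array}{l@{\qquad\qquad}l}
J & \rho(J)\\ \hline
\vdash\Gamma & \vdash\rho(\Gamma)\\
\Gamma\vdash\Pi\Theta.\,\Type:\Kind & \vdash\rho(\Gamma,\Theta)\\
\Gamma\vdash t:T & \rho(\Gamma)\vdash\rho(t):\rho^t(T)
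\end{array}
\]
In the second line the variables of $\Theta$ are distinct and fresh for $\Gamma$.
Their choice does not affect derivability.

\begin{example}
For $n=1$, the judgment $\varnothing\vdash\Pi p:\mathit{Prop}.\,\Type:\Kind$ is translated to
$\vdash p_1:\mu_1(\mathit{Prop}),\ p^*:\rho(\mathit{Prop})\,p_1$.
No type of that kind has to be chosen.
\end{example}

\begin{proposition}
\label{prop:main}
Let $\rho$ be a logical relation on $n\geq0$ sound morphisms.
If $J$ is derivable in $\Src$, then $\rho(J)$ is derivable in $\Tgt$.
\end{proposition}

\subsection{Proofs}

In the next three lemmas, $\rho$ is as in Proposition~\ref{prop:main}.
Since $\rho(\Gamma)$ contains $\mu_i(\Gamma)$, the typings given by (M3) hold in $\rho(\Gamma)$ as soon as this context is well formed.

\begin{lemma}[Substitution]
\label{lem:subst}
We have $\rho(t\theta)=\rho(t)\rho(\theta)$ and $\rho^{t\theta}(T\theta)=\rho^t(T)\rho(\theta)$.
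\end{lemma}

\begin{proof}
The free variables of $\mu_i(u)$ all have index $i$, so (M1) reads $\mu_i(u\theta)=\mu_i(u)\rho(\theta)$.
The first equation follows by induction on $t$.
For variables it is the definition of $\rho(\theta)$, and the parameters $\rho_k$ are closed.
Every other clause builds $\rho(t)$, under fresh binders, from $\mu_i$-images and from $\rho$-images of proper subterms.
The second equation follows because $\rho^t(T)$ is likewise built from $\mu_i$-images and $\rho$-images of objects and types.
\end{proof}

\begin{lemma}[Conversion]
\label{lem:conv}
If $t\equiv u$ and $T\equiv U$ in $\Src$, then $\rho(t)\equiv\rho(u)$ and $\rho^t(T)\equiv\rho^u(U)$ in $\Tgt$.
\end{lemma}

\begin{proof}
Consider the pairs of objects or types such that $t\equiv u$ and $\rho(t)\equiv\rho(u)$.
They form an equivalence relation, closed under constructors by (M2) and under substitutions by Lemma~\ref{lem:subst}.
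It contains the rewrite rules by Definition~\ref{def:relation}.
It contains $\beta$, and $\eta$ if present, because $n+1$ steps of the same sort give
\begin{align*}
\rho((\lambda x:A.\,t)\,N)&=(\lambda\rho(x:A).\,\rho(t))\,\vmu(N)\,\rho(N)\equiv\rho(t)\rho(x\leftarrow N)=\rho(t[x\leftarrow N]),\\
\rho(\lambda x:A.\,t\,x)&=\lambda\rho(x:A).\,\rho(t)\,\vec x\,x^*\equiv\rho(t).
\end{align*}
It therefore contains all convertible pairs of objects or types.
The claim on $\rho^t(T)$ follows from this and (M2), as kinds are converted declaration by declaration.
\end{proof}

\begin{lemma}[Formation]
\label{lem:formation}
If $\Gamma\vdash_\Src t:T$ and $\rho(\Gamma\vdash T:s)$ is derivable in $\Tgt$, then $\rho(\Gamma)\vdash_\Tgt\rho^t(T):s$.
\end{lemma}

\begin{proof}
In both cases $\rho(\Gamma)$ is well formed, and $\mu_i(t):\mu_i(T)$ holds in it by (M3).
If $T$ is a type, the hypothesis is $\rho(\Gamma)\vdash\rho(T):\vmu(T)\to\Type$, and we apply $\rho(T)$ to $\vmu(t)$.
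If $T=\Pi\Theta.\,\Type$, the hypothesis is $\vdash\rho(\Gamma,\Theta)$.
In that context, applying $\mu_i(t)$ to the variables of $\mu_i(\Theta)$ gives $\mu_i(t\,\Theta):\Type$.
So $\vmu(t\,\Theta)\to\Type$ is a well-formed kind there, and \textsc{Prods} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We use induction on the derivation of $J$, with the letters of Figure~\ref{fig:rules}.
\textsc{Empty} is translated to itself.
For \textsc{Sort}, and for \textsc{Prod} with $s=\Kind$, the conclusion has the same translation as the last premise.
In the cases below, $P$ abbreviates $\Pi x:A.\,T$.
\begin{itemize}
\case{\textsc{Decl}}
By induction, $\rho(\Gamma)\vdash\rho(A):\vmu(A)\to\Type$.
By (M3), $\rho(\Gamma),\vec x:\vmu(A)$ is well formed.
In this context $\rho(A)\,\vec x:\Type$, so $x^*$ can be declared.

\case{\textsc{Const} and \textsc{Var}}
By induction, $\vdash\rho(\Gamma)$.
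We have $\rho_k:\rho^k(T)$ by Definition~\ref{def:relation}, and $x^*:\rho^x(A)$ is declared in $\rho(\Gamma)$.

\case{\textsc{Conv}}
By induction, $\rho(\Gamma)\vdash\rho(t):\rho^t(T)$.
The classifier $\rho^t(U)$ is convertible to $\rho^t(T)$ by Lemma~\ref{lem:conv}.
It is well formed by Lemma~\ref{lem:formation} and the induction hypothesis for the second premise.
We apply \textsc{Conv}.

\case{\textsc{Prod} with $s=\Type$}
By induction, $\rho(\Gamma),\rho(x:A)\vdash\rho(T):\vmu(T)\to\Type$.
By (M3), we may insert the declarations $\vec f:\vmu(P)$ after $\rho(\Gamma)$.
Then $f_i\,x_i:\mu_i(T)$, whence
\[
\rho(\Gamma),\ \vec f:\vmu(P),\ \rho(x:A)\vdash\rho^{f\,x}(T):\Type.
\]
\textsc{Prods} and \textsc{Lams} give $\rho(\Gamma)\vdash\rho(P):\vmu(P)\to\Type$.

\case{\textsc{Abs}}
Let $u=\lambda x:A.\,t$.
The induction hypothesis for the third premise and \textsc{Lams} give
\[
\rho(\Gamma)\vdash\rho(u):\Pi\rho(x:A).\,\rho^t(T).
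\]
Since $t\equiv u\,x$, this classifier is convertible to $\rho^u(P)$ by Lemma~\ref{lem:conv} and~\eqref{eq:prod}.
The first two premises are those of \textsc{Prod}, and we have just derived $\rho(\Gamma\vdash P:s)$ from their translations, for both values of $s$.
So $\rho^u(P)$ is well formed by Lemma~\ref{lem:formation}, and \textsc{Conv} applies.

\case{\textsc{App}}
By induction, $\rho(t):\rho^t(P)$ and $\rho(N):\rho^N(A)$ in $\rho(\Gamma)$.
Write $Q_u=\Pi\rho(x:A).\,\rho^{u\,x}(T)$.
We claim that $\rho(t):Q_t$.
If $T$ is a kind, then $\rho^t(P)=Q_t$.
Otherwise $\rho^t(P)=(\lambda\vec f:\vmu(P).\,Q_f)\,\vmu(t)$, which is well typed by (V).
Inverting the applications, the abstractions and the outer product of $Q_f$ by (I) yields $\rho(\Gamma),\vec f:\vmu(P)\vdash Q_f:\Type$.
Substituting $\vmu(t)$ for $\vec f$ by (M3) and (S) yields $\rho(\Gamma)\vdash Q_t:\Type$, and the claim follows from~\eqref{eq:prod} and \textsc{Conv}.

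Now apply $\rho(t)$ to the terms $\mu_i(N):\mu_i(A)$ given by (M3), and then to $\rho(N):\rho(A)\,\vmu(N)$.
We obtain
\[
\rho(\Gamma)\vdash\rho(t\,N):\rho^{t\,x}(T)\rho(x\leftarrow N),
\]
and this classifier is $\rho^{t\,N}(T[x\leftarrow N])$ by Lemma~\ref{lem:subst}. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:morphism}]
By Lemma~\ref{lem:nullary}, $\mu$ is a logical relation on the empty list of morphisms, for which the soundness hypothesis is vacuous.
Lemma~\ref{lem:subst}, Lemma~\ref{lem:conv} and Proposition~\ref{prop:main} thus apply to it.
They give (M1), (M2) and (M3) respectively, so \emph{every morphism is sound}.
The proposition also gives the claim for contexts.
For $\Gamma\vdash_\Src\Pi\Theta.\,\Type:\Kind$ it gives $\vdash_\Tgt\mu(\Gamma),\mu(\Theta)$, and \textsc{Sort} and \textsc{Prods} conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstraction}]
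As the $\mu_i$ are now known to be sound, items~1--3 are instances of Proposition~\ref{prop:main}.
Item~4 follows from item~3 by (V).
\end{proof}

\begin{remark}
The claim in the case \textsc{App} is also needed in~\cite{TR25}, where the induction hypothesis for applications of objects is stated directly with the reduced type.
Some argument is required, because \textsc{Conv} asks for a well-formed target.
Ours avoids subject reduction: the arguments of the redex are known from (M3) to have exactly the types of its binders.
\end{remark}

\section{Conclusion}

\paragraph{Summary}
Judgment Preservation and Abstraction for \lpr{} both follow from one statement about the translation of judgments, used first at arity zero and then at an arbitrary arity.
Its proof takes one substitution lemma, one conversion lemma, a short formation lemma and six cases.

\paragraph{Scope}
The argument never analyses a reduction sequence in the target theory.
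It therefore applies to theories with well-formed declarations whose rewriting is not confluent on untyped terms, such as the targets with surjective pairing used in~\cite{TR25}.
It does rely on conversion being untyped, and we make no claim about the presentation with typed conversion of~\cite{RS13}.

\end{document}
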